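# The cost of finding a maximum likelihood oncogenetic tree

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how far the search over tree topologies can be shortened for oncogenetic trees with hidden events. For data on $n$ alterations in $N$ tumours, a model whose log-likelihood is within $\varepsilon$ of the global maximum can be computed in time $2^n\,\mathrm{poly}(n,N,1/\varepsilon)$, although there are $(2n-3)!!$ binary topologies. For searches that see the data only through frequencies of up to three alterations and maximum likelihood fits of trees, $\Omega(2^n/\sqrt n)$ fits are necessary in the worst case and $2^n$ suffice. This lower bound is unconditional and holds with $N$ polynomial in $n$. With unrestricted access to the data, it is NP-complete to decide whether any tree has higher likelihood than the independence model. Lowering the base 2 in our running time would also give a base below 2 for satisfiability with clauses of unbounded width.

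*Keywords:* Computational complexity; Dynamic programming; Maximum likelihood; Oncogenetic tree.

## 1. INTRODUCTION

Oncogenetic trees describe the dependences between genetic alterations in tumours. In the version of Desper *et al.* (2000), the alterations are leaves and the inner nodes are unobserved events. Von Heydebreck *et al.* (2004) showed that a binary topology can be fitted in closed form, provided that the resulting edge parameters are probabilities. To choose the topology, they used either enumeration or stepwise insertion with rearrangements. They regarded agreement between insertion orders as evidence that the optimum had been found, and they checked the fitted model against pair and triplet frequencies.

The same model describes packet loss in multicast networks. Estimation on a known topology is treated by Cáceres *et al.* (1999) and Deng *et al.* (2016). Duffield *et al.* (2002) studied consistent topology estimators, including maximum likelihood over all topologies. Consistency, however, does not guarantee that the likelihood of a given sample is maximized. For that task we know of no earlier guarantee better than enumeration, and of no lower bound. In phylogenetics, maximum likelihood is NP-hard (Chor and Tuller, 2006; Roch, 2006) and Markov chain searches can be slow (Mossel and Vigoda, 2006), but those results concern different models.

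A score that is a sum over the splits of a hierarchy can be optimized in $O(3^n)$ steps (Greenberg *et al.*, 2020), and subset convolution accelerates such recursions (Björklund *et al.*, 2007). The closed form of von Heydebreck *et al.* gives a score of this kind only if edge probabilities are allowed to exceed one. Enforcing the constraint couples neighbouring splits and creates nodes of high degree.

In this article, we remove this obstacle with a representation of the constrained likelihood, which leads to the $2^n$ algorithm. The representation also identifies exactly which topologies improve on independence. We use it to construct data in which the only useful cluster is the solution of a prescribed search problem, while every pair and triplet of alterations is exactly independent. All our lower bounds follow from this construction.

## 2. THE MODEL

Let $L$ be a set of $n\ge2$ alterations. The data are $N$ tumours, each regarded as a subset of $L$. For $C\subseteq L$, let $m(C)$ be the number of tumours that meet $C$. We assume throughout that $m_l:=m(\{l\})\ge1$ for all $l\in L$.

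A *topology* $T$ is a tree with root $r$ and leaf set $L$. Its other nodes are *hidden* and have at least two children each. For $v\ne r$, let $C_v$ be the set of leaves at or below $v$. Put $m_v=m(C_v)$ and $m_r=N$. The sets $C_v$ of the hidden nodes are the *clusters* of $T$. In formulae indexed by $v$, the letter $u$ always denotes the parent of $v$.

The root event always occurs. The event $v$ can occur only if $u$ does, and then does so with probability $p_v$, independently across edges. Let $q_v$ be the probability that no leaf of $C_v$ occurs, given $u$. Then $q_l=1-p_l$ at a leaf, and
$$q_v=1-p_v+p_v\prod_{v'\in \mathrm{Ch}(v)}q_{v'}\tag{2.1}$$
at a hidden node. A tumour contributes a factor $p_v$ to the likelihood if it meets $C_v$. It contributes $q_v$ if it misses $C_v$ and either $u=r$ or it meets $C_u$. As in equation (3.6) of von Heydebreck *et al.* (2004), the log-likelihood is therefore
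$$\ell(T,p)=\sum_{v\ne r}\{m_v\log p_v+(m_u-m_v)\log q_v\},\tag{2.2}$$
with natural logarithms and $0\log0=0$.

Setting $p_v=1$ at a hidden node contracts its edge. Thus every model can be written on a *binary* topology, in which the root has one child and each hidden node has two. Contracting all hidden edges gives the *independence model*, with maximal log-likelihood $\ell_0$. Define
$$\Lambda(T)=\max_p\ell(T,p)-\ell_0\ge0,\qquad \Lambda^*=\max_T\Lambda(T).$$

## 3. MAXIMUM LIKELIHOOD ESTIMATION

### 3.1 Expressing the likelihood through levels

A *level vector* for $T$ assigns real numbers to the nodes such that
$$t_r=N,\qquad t_l=m_l\quad(l\in L),\qquad m_v\le t_v\le t_u\quad(v\ne r).$$
One may think of $t_v$ as the number of tumours in which $v$ has occurred. Put
$$\varphi(m,t)=t\log t-m\log m-(t-m)\log(t-m),$$
$$\Phi_T(t)=\sum_{v\ne r}\{\varphi(m_v,t_u)-\varphi(m_v,t_v)\},$$
and let $p(t)$ be the parameter vector with entries $t_v/t_u\in(0,1]$.

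**PROPOSITION 3.1** For every topology $T$,
$$\max_p\ell(T,p)=-\min_t\Phi_T(t).$$
Every level vector satisfies $\ell(T,p(t))\ge-\Phi_T(t)$. Every maximizing $p$ equals $p(t)$ for some minimizing $t$.

The proof is in Appendix A. The constraints $p_v\le1$ have become the order relations $t_v\le t_u$, so boundary cases need no separate treatment.

### 3.2 Restricting the levels to a grid

**LEMMA 3.2** For every integer $k\ge1$, restricting the levels to multiples of $1/k$ increases $\min_t\Phi_T(t)$ by at most $(n-1)/(ek)$.

*Proof.* Given $t$, draw a single uniform $\xi\in[0,1)$ and put $t'_v=\lfloor kt_v+\xi\rfloor/k$ for all $v$. This map is monotone and fixes integers, so $t'$ is a level vector. Also $\mathrm E\,t'_v=t_v$.

Up to a constant, $\Phi_T(t)$ is the sum over the hidden nodes of
$$h_v(t_v)=\sum_{v'\in\mathrm{Ch}(v)}\varphi(m_{v'},t_v)-\varphi(m_v,t_v).$$
Write $\psi(x)=x\log x$. Since $\varphi(m,\cdot)$ and $-\psi$ are concave, $h_v(x)$ is a concave function plus $\psi(x-m_v)$. By Jensen's inequality, rounding does not increase the concave part in expectation.

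The expected increase of $\psi(x-m_v)$ is the error of linear interpolation of $\psi$ on the grid. On $[0,1/k]$ this error is $-x\log(kx)\le1/(ek)$. On later intervals it is no larger, because $\psi''$ decreases. There are at most $n-1$ hidden nodes, so some value of $\xi$ gives the bound. ∎

### 3.3 Searching over all topologies

**THEOREM 3.3** Given the data and $0<\varepsilon\le1$, one can compute deterministically, in time $2^n\,\mathrm{poly}(n,N,1/\varepsilon)$, a topology $T$ and rational probabilities $p$ with $\ell(T,p)\ge\ell_0+\Lambda^*-\varepsilon$.

*Proof.* Let $k=\lceil n/\varepsilon\rceil$, and let $t,\tau$ range over the multiples of $1/k$ in $[0,N]$. For $C\neq\emptyset$ and $t\ge m(C)$, let $G(C,t)$ be the least contribution to $\Phi$ of a binary subtree on $C$ with grid levels, including the edge to a parent at level $t$. Then $G(\{l\},t)=\varphi(m_l,t)$. For $|C|\ge2$, choosing the split and the level of the top node gives
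$$H(C,\tau)=\min_{\emptyset\ne A\subsetneq C}\{G(A,\tau)+G(C\setminus A,\tau)\},\tag{3.1}$$
$$G(C,t)=\varphi(m(C),t)+\min_{m(C)\le\tau\le t}\{H(C,\tau)-\varphi(m(C),\tau)\}.\tag{3.2}$$
By Lemma 3.2, $G(L,N)$ exceeds $\min_{T,t}\Phi_T(t)$ by less than $\varepsilon/2$. Direct evaluation takes $O(3^nNk)$ arithmetic operations.

To obtain base 2, replace each value of $\varphi$ by a multiple of $\varepsilon/(16n)$ within distance $\varepsilon/(16n)$ of it. Each $\Phi_T(t)$ has fewer than $4n$ terms and so changes by less than $\varepsilon/4$. Minimizing the rounded objective therefore loses less than a further $\varepsilon/2$. After scaling, all table entries are integers of magnitude $O(n^2N/\varepsilon)$.

Theorem 3 of Björklund *et al.* (2007) states that, for functions $f_1,f_2$ on the subsets of an $n$-set with integer values in $[-W,W]$, all the values $\min_{A\subseteq C}\{f_1(A)+f_2(C\setminus A)\}$ can be computed in time $2^nW\,\mathrm{poly}(n,\log W)$. For $i=2,\dots,n$ and each $\tau$, apply this with $f_1(A)=f_2(A)=G(A,\tau)$ if $1\le|A|<i$ and $m(A)\le\tau$. Give all other sets a prohibitively large value of order $n^2N/\varepsilon$. This evaluates (3.1) for all sets of size $i$, and (3.2) is then a running minimum.

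Tracing back from $G(L,N)$ yields $T$ and $t$. By Proposition 3.1, the model $(T,p(t))$ has the required likelihood. ∎

The renal carcinoma data of von Heydebreck *et al.* have $n=14$ and $N=173$. At this size, the direct recursion with $k=48$ has error below $0.1$ and evaluates about $2\times10^{10}$ sums in (3.1). Enumeration would fit about $7.9\times10^{12}$ trees.

## 4. LOWER BOUNDS

### 4.1 Deciding when a tree improves on independence

Call a set $C$ with $|C|\ge2$ *enriched* if its alterations are jointly absent more often than independence predicts:
$$1-\frac{m(C)}N>\prod_{l\in C}\Bigl(1-\frac{m_l}N\Bigr).$$
For $t>m(C)$, define
$$g_C(t)=\log\Bigl(1-\frac{m(C)}t\Bigr)-\sum_{l\in C}\log\Bigl(1-\frac{m_l}t\Bigr).$$
We have $\partial\varphi(m,t)/\partial t=-\log(1-m/t)$ and $\ell_0=-\sum_l\varphi(m_l,N)$. Telescoping along the path from the root to each leaf gives
$$-\Phi_T(t)-\ell_0=\sum_{v\text{ hidden}}\int_{t_v}^{t_u}g_{C_v}(x)\,dx.\tag{4.1}$$

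**LEMMA 4.1**

(a) If $|C|\ge2$ and $g_C(t)\ge0$, then $g_C(t')>0$ for all $t'>t$.

(b) If $T$ has no enriched cluster, its unique maximum likelihood fit is the fitted independence model.

(c) If $T$ has a cluster $C$ with $m(C)<N$ and $g_C(N)\ge\delta$, where $0<\delta\le1$, then $\Lambda(T)\ge\delta^2(N-m(C))/4$.

In particular, $\Lambda(T)>0$ if and only if $T$ has an enriched cluster.

*Proof.* (a) The function $y\mapsto1-m(C)y-\prod_{l\in C}(1-m_ly)$ vanishes at zero and is strictly concave on $[0,1/m(C))$. Its sign at $y=1/t$ is the sign of $g_C(t)$. If it is non-negative at $1/t$, it is positive on $(0,1/t)$.

(b) By (a), each cluster has $g_C<0$ on $(m(C),N)$. Hence (4.1) is uniquely maximized by putting every hidden node at level $N$. Apply Proposition 3.1.

(c) Contract all other hidden edges. Write $z=N-m(C)$ and put the remaining hidden node at level $N-\delta z/2$. Above this level, $g_C'(x)\le1/(x-m(C))\le2/z$. So (4.1) is at least $\int_0^{\delta z/2}(\delta-2y/z)\,dy=\delta^2z/4$. ∎

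### 4.2 Constructing data with prescribed enriched sets

An *avoidance instance* consists of a set $\Omega$ of size $d\ge2$, a multiset $\mathcal K$ of $\kappa$ subsets of $\Omega$, and integers $1\le s\le d-1$ and $1\le\theta\le\kappa$. A *solution* is an $s$-element subset of $\Omega$ that is disjoint from at least $\theta$ members of $\mathcal K$. On taking complements, this is the densest subhypergraph problem.

**PROPOSITION 4.2** From an avoidance instance one can construct, in polynomial time, $N_0=2^{13}\kappa d^4$ tumours on $L=\Omega\cup D$, where $D$ consists of four new alterations, such that:

(a) every three alterations are exactly independent in the data, with frequency $1/(4d)$ for those in $\Omega$ and $1/2$ for those in $D$;

(b) the enriched sets are exactly the sets $A\cup D$ with $A$ a solution;

(c) if a solution exists, then $\Lambda^*\ge1/(2N_0)$;

(d) if the members of $\mathcal K$ have size at most three, each tumour has at most seven alterations.

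The proof is in Appendix B. Repeating every tumour $\rho$ times preserves (a), (b) and (d) and multiplies $\Lambda^*$ by $\rho$.

### 4.3 Searches that compare fitted trees

A *fit-based search* is given $N$ and the joint frequencies of all sets of at most three alterations. It obtains further information only by requesting *fits*: it names a topology on any subset of $L$ and receives the maximum likelihood parameters and their likelihood. It may be adaptive and randomized, and its computing time is unlimited. It ends by returning a topology on $L$. Stepwise insertion, rearrangements of any size and Metropolis searches on the maximized likelihood are all of this type. Put
$$B_n=\binom{n-4}{\lfloor(n-4)/2\rfloor}=\Theta(2^n/\sqrt n).$$

**THEOREM 4.3**

(a) Let $n\ge6$ and $\Gamma\ge1$ be integers. For every fit-based search using at most $Q$ fits, there is a data set with $N\le2^{27}\Gamma n^8$ and $\Lambda^*\ge\Gamma$ on which the search returns a topology with $\Lambda(T)=0$ with probability at least $1-(Q+1)/B_n$.

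(b) On every data set, $\binom n{\lfloor n/2\rfloor}$ fits suffice to find a topology with $\Lambda(T)>0$ if one exists, and $2^n$ fits determine an exact maximum likelihood topology.

Thus the worst-case number of fits needed to improve on independence has exact order $2^n/\sqrt n$.

*Proof.* (a) Let $d=n-4$ and $s=\lfloor d/2\rfloor$. For each $s$-set $S\subset\Omega$, the instance with $\mathcal K=\{\Omega\setminus S\}$ and $\theta=1$ has the unique solution $S$. Apply Proposition 4.2 and repeat each tumour $2\Gamma N_0$ times. The resulting $B_n$ data sets have $\Lambda^*\ge\Gamma$, the same size, and the same frequencies up to order three. By Lemma 4.1(b), applied to the requested subset of $L$, a fit returns the independence model unless its topology has the cluster $S\cup D$. This answer does not depend on $S$.

Fix the random choices of the search and answer each of its at most $Q$ requests with the independence model. Including its output, the search names at most $Q+1$ topologies. Distinct sets $S\cup D$ intersect without being nested, so each topology contains at most one of them. For all but $Q+1$ choices of $S$, the real run therefore coincides with this run and has $\Lambda(T)=0$. Averaging over $S$ and the random choices proves (a).

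(b) The subsets of $L$ can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains (de Bruijn *et al.*, 1951). The sets of size at least two in a chain are the clusters of one topology. Fitting these topologies proves the first claim, by Lemma 4.1.

For the second claim, fit for each $C$ with $|C|\ge2$ the topology on $C$ whose only cluster is $C$. By (4.1) and Lemma 4.1(a), its gain over independence is $\int_{m(C)}^N\max\{g_C(x),0\}\,dx$. This is positive exactly when $C$ is enriched. It then determines $m(C)$, since it is strictly decreasing in $m(C)$ while positive. By (2.2), we now know the likelihood function of every topology whose clusters are all enriched.

It remains to show that one of these topologies is optimal. Let $(T,t)$ maximize (4.1). We claim that $g_{C_v}>0$ on $(t_v,N]$ for every hidden $v$ with $t_v<t_u$. Otherwise take a lowest counterexample $v$. By Lemma 4.1(a), $g_{C_v}<0$ just above $t_v$. Raise by the same small amount the level of $v$ and of all its hidden descendants at that level. The integral of $v$ strictly increases. Any other integral that changes belongs to a lower node satisfying the claim, and also increases. This contradicts optimality. Hence contracting the hidden edges with $t_v=t_u$ leaves only enriched clusters. ∎

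Part (a) also applies to the procedure of von Heydebreck *et al.* with its rule of shrinking inadmissible edges. That rule ends with the maximum likelihood fit of a contraction, and contraction creates no new cluster. While all fits return independence, no rearrangement is accepted, so one run uses $O(n^3)$ fits.

Consequently, for any polynomial number of restarts there is a data set on which, with probability $1-2^{-n}\mathrm{poly}(n)$, all runs return the same model. This model reproduces every pair and triplet frequency exactly. Nevertheless, its likelihood is smaller than the maximum by a factor of at least $e^\Gamma$.

### 4.4 Unrestricted algorithms

Fix $0<\gamma<1$ and consider three tasks:

1. decide whether $\Lambda^*>0$;
2. return a topology with $\Lambda(T)>0$ whenever $\Lambda^*>0$;
3. return a topology with $\Lambda(T)\ge\Lambda^*-N^{1-\gamma}$.

A topology attaining any positive fraction of $\Lambda^*$ solves task 2. Each task can be done in time $2^n\,\mathrm{poly}(n,N)$, the first two by testing every set for enrichment and the third by Theorem 3.3.

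**THEOREM 4.4** The following hold even for data in which every three alterations are exactly independent.

(a) Task 1 is NP-complete and tasks 2 and 3 are NP-hard, also when each tumour has at most seven alterations.

(b) Suppose that one of the tasks can be done in time $c^n\,\mathrm{poly}(n,N)$, where $c>1$, with no bound on the number of alterations per tumour. Then, for every $c'>c$, satisfiability of CNF formulae with $\nu$ variables and $\sigma$ clauses of arbitrary width can be decided in time $(c')^\nu\,\mathrm{poly}(\nu,\sigma)$.

*Proof.* Given an avoidance instance, apply Proposition 4.2 and repeat each tumour $N_0^{\lceil3/\gamma\rceil}$ times. If there is no solution, then $\Lambda^*=0$. Otherwise $\Lambda^*\ge N/(2N_0^2)>N^{1-\gamma}$, so the output of task 2 or 3 has an enriched cluster. Enrichment can be checked in polynomial time by integer arithmetic. Each task therefore decides the instance, using $n=d+4$ alterations and polynomially many tumours.

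For (a), an enriched set is a certificate for task 1. A graph on $\Omega$ has a clique of size $j$ exactly when the instance with $\mathcal K$ its edge set, $s=d-j$ and $\theta=\binom j2$ has a solution. Cases outside the permitted ranges of $s$ and $\theta$ are trivial. Part (b) follows from Proposition C.1 in Appendix C. ∎

The unbounded width in (b) matters. Satisfiability with fixed clause width is now known to admit subexponential algorithms (OpenAI, 2026; see the account in Koana *et al.*, 2026), so a reduction from that case would give no evidence of exponential cost. For arbitrary width, we know of no algorithm with base below 2 and polynomial dependence on the number of clauses.

## 5. DISCUSSION

The factorization found by von Heydebreck *et al.* yields more than a fast fit of one tree. It reduces global optimization, to any fixed accuracy, from $2^{\Theta(n\log n)}$ candidates to time $2^n$ up to polynomial factors. For fit-based searches the base 2 cannot be lowered. For unrestricted algorithms, its optimality is conditional on the corresponding statement for general CNF satisfiability.

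The lower bounds concern the worst case. Our data sets are artificial, their size is a large polynomial, and the gain per tumour is small. They show that agreement between restarts and a perfect fit to pairs and triplets cannot certify optimality. They do not show that the heuristic fails on typical tumour data. Theorem 4.3(a) also excludes methods that read the counts $m(C)$ directly or evaluate the likelihood at non-optimal parameters; such methods fall under Theorem 4.4.

The algorithm of Theorem 3.3 uses exponential memory, and its running time is polynomial in $1/\varepsilon$. We leave open whether base 2 is attainable with polynomial dependence on $\log(1/\varepsilon)$.

## APPENDIX A

*Proof of Proposition 3.1.* The argument specializes the variational view of the EM algorithm (Neal and Hinton, 1998). For $x,y>0$ and $0\le a\le b$, concavity of the logarithm gives
$$b\log(x+y)\ge a\log x+(b-a)\log y+\varphi(a,b),$$
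with equality when $a=bx/(x+y)$.

Suppose first that all $p_v\in(0,1)$, and let $t$ be a level vector. At a hidden node put $P_v=\prod_{v'\in\mathrm{Ch}(v)}q_{v'}$. By (2.1),
$$(t_u-m_v)\log q_v\ge(t_v-m_v)\log(p_vP_v)+(t_u-t_v)\log(1-p_v)+\varphi(t_v-m_v,t_u-m_v).\tag{A.1}$$
At a leaf this holds with equality, if the first term on the right is read as zero. Equality holds at all nodes if the hidden levels are defined downwards from the root by
$$t_v=m_v+(t_u-m_v)p_vP_v/q_v.$$
This is a level vector, since $0\le p_vP_v/q_v\le1$ and $m_v\le m_u$.

Sum (A.1) over $v\ne r$. As $t_r=m_r$, the terms containing $\log P_v$ add up to $\sum_{v\ne r}(t_u-m_u)\log q_v$. Move them to the left and add $\sum_{v\neq r}m_v\log p_v$ to both sides. The left side becomes (2.2). On the right, use
$$\varphi(t_v,t_u)-\varphi(t_v-m_v,t_u-m_v)=\varphi(m_v,t_u)-\varphi(m_v,t_v).$$
Writing $\mathrm{KL}$ for the Kullback–Leibler divergence between Bernoulli distributions, we obtain
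$$\ell(T,p)=\max_t\Bigl\{-\Phi_T(t)-\sum_{v\ne r}t_u\,\mathrm{KL}(t_v/t_u\,\|\,p_v)\Bigr\}.\tag{A.2}$$

Thus $\ell(T,p)\le-\min\Phi_T$, and this extends to boundary values of $p$ by continuity of the likelihood. Fixing $t$ and letting $p\to p(t)$ in (A.2) gives $\ell(T,p(t))\ge-\Phi_T(t)$. This proves the first two assertions.

Finally, let $p$ be a maximizer. Take interior points $p^{(i)}\to p$, with maximizing vectors $t^{(i)}$ in (A.2). By compactness we may assume $t^{(i)}\to t$. Then $t$ minimizes $\Phi_T$ and the divergence terms tend to zero. Since $t_u\ge1$ and $\mathrm{KL}(a\|b)\ge2(a-b)^2$, we get $p=p(t)$. ∎

## APPENDIX B

*Proof of Proposition 4.2.* Put
$$\mu=\frac1{4d},\qquad R=2\kappa,\qquad M=R(4d)^4,\qquad F(j)=M(1-\mu)^j.$$
Then $3M/4\le F(j)\le M$ for $0\le j\le d$. Members of multisets are counted with multiplicity.

*Step 1: a multiset that detects solutions.* The differences $\Delta_j=F(j)-F(j+1)=\mu F(j)$ decrease in $j$, and
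$$\Delta_{s-1}-\Delta_s=\mu^2F(s-1)\ge12d^2R\ge2R+1.$$
Hence $\beta=\lceil\Delta_s\rceil+R$ satisfies $\Delta_s+R\le\beta\le\Delta_{s-1}-R\le M\mu$. Summing the differences between $s$ and $j$ gives
$$F(j)\ge F(s)-\beta(j-s)+R\qquad(j\ne s).\tag{B.1}$$
Let $\alpha=\lfloor F(s)\rfloor+2-2\theta-\beta(d-s)$. Since $\beta d\le M/4$ and $2\le2\theta\le R$, we have $0\le\alpha\le M$.

Let $\mathcal E$ consist of two copies of $\mathcal K$, together with $\beta$ copies of each singleton and $\alpha$ copies of the empty set. Suppose that $A\subseteq\Omega$ has size $j$ and misses $a(A)$ members of $\mathcal K$. The number of members of $\mathcal E$ that it misses is
$$W(A)=\lfloor F(s)\rfloor-\beta(j-s)+2+2(a(A)-\theta).$$
Using (B.1) when $j\neq s$, and this formula directly when $j=s$, we find
$$W(A)\ge F(j)+1\ \text{ if $A$ is a solution},\qquad W(A)\le F(j)\ \text{ otherwise}.\tag{B.2}$$

*Step 2: an extension with no enriched set.* For subsets $I,B$ of $\Omega$ of size at most three, define the integers
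$$f(I)=2M\mu^{|I|}-2\,\#\{K\in\mathcal K:K\supseteq I\},\qquad \omega(B)=\sum_{I\supseteq B,\ |I|\le3}(-1)^{|I\setminus B|}f(I).$$
We have $M\mu^3\ge3R$, so $0\le f(I)\le2M\mu^{|I|}$. As $\sum_{i\ge1}(d\mu)^i=1/3$,
$$\omega(B)\ge2M\mu^{|B|}-R-\tfrac23M\mu^{|B|}\ge M\mu^{|B|}.$$
Let $\mathcal U$ consist of two copies of $\mathcal K$ and $\omega(B)$ copies of each such $B$. The bounds on $\alpha$ and $\beta$ show that $\mathcal E\subseteq\mathcal U$.

By Möbius inversion, each $I$ with $|I|\le3$ lies in exactly $2M\mu^{|I|}$ members of $\mathcal U$. So $|\mathcal U|=2M$, and any three elements of $\Omega$ are independent in $\mathcal U$, each with frequency $\mu$. A four-element set lies in a proportion at most $R/(2M)=\mu^4/2$ of the members. By Bonferroni's inequality, the proportion of $\mathcal U$ missing a given $j$-set is at most
$$\sum_{i=0}^3\binom ji(-\mu)^i+\frac12\binom j4\mu^4\le(1-\mu)^j.\tag{B.3}$$
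For $j\le3$ the two sides are equal. For $j\ge4$ the inequality holds because the Taylor remainder of $(1-\mu)^j$ is at least $\binom j4\mu^4(1-\mu)^{j-4}\ge\frac34\binom j4\mu^4$.

*Step 3: the tumours.* We use the classical parity construction of limited independence. For every $J\subseteq D$ of even size, include the tumours $J\cup B$ with $B\in\mathcal E$. For every $J$ of odd size, include those with $B\in\mathcal U\setminus\mathcal E$. This gives $16M=N_0$ tumours in polynomial time, and (d) is immediate.

If any one element of $D$ is ignored, each pattern on the other three is combined with exactly one copy of $\mathcal U$. Those three alterations are thus independent, have frequency $1/2$, and are jointly independent of $\Omega$. This proves (a). Together with (B.3), it shows that an enriched set must contain all of $D$.

For $C=A\cup D$ with $|A|=j$, the proportion of tumours missing $C$ is $W(A)/N_0$. Independence predicts $(1-\mu)^j/16=F(j)/N_0$. So (b) follows from (B.2).

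If $A$ is a solution, then $g_C(N_0)\ge\log(1+1/M)\ge1/(2M)$ and $N_0-m(C)=W(A)\ge3M/4$. Lemma 4.1(c) gives $\Lambda^*\ge3/(64M)\ge1/(2N_0)$, which is (c). ∎

## APPENDIX C

**PROPOSITION C.1** If avoidance instances can be decided in time $c^d\,\mathrm{poly}(d,\kappa)$, where $c>1$, then for every $c'>c$ CNF satisfiability can be decided in time $(c')^\nu\,\mathrm{poly}(\nu,\sigma)$.

*Proof.* We combine the width reduction of Schuler (2005) with a block encoding of the kind used by Cygan *et al.* (2016). Fix $\eta>0$ with $2^\eta c^{1+\eta}\le c'$, and put $w=\lceil\eta^{-1}\log_2(\sigma+1)\rceil$. We may assume that no clause repeats a variable.

While some clause has more than $w$ literals, take the first such clause and branch on its first $w$ literals. In one branch, shorten the clause to these literals. In the other, set them all false and simplify. The formula is satisfiable exactly when one of the branches is.

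The second option occurs at most $\nu/w$ times on a path. A path is determined by the list of original clause indices at which that option is taken. We therefore obtain at most $(\sigma+1)^{\nu/w}\le2^{\eta\nu}$ formulae of width at most $w$. Consider one of them, with $\sigma'\le\sigma$ clauses. It is trivial if it has no clauses or has an empty clause, so assume otherwise.

Choose a constant even $b$ so large that $a=\lfloor\log_2\binom b{b/2}\rfloor$ satisfies $b\le(1+\eta)a$. Divide the variables into $h=\lceil\nu/a\rceil$ groups of size at most $a$. Give each group a block of $b$ new elements, and fix a surjection from the $(b/2)$-subsets of the block onto the assignments of the group. Let $\Omega$ be the union of the blocks, so that $d=hb\le(1+\eta)\nu+b$. Call $Y\subseteq\Omega$ *balanced* if it contains exactly half of each block. A balanced set encodes an assignment, and every assignment is encoded.

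For each clause, list all choices of $(b/2)$-subsets, one from each block it involves, that satisfy the clause. Put the union of each choice into a multiset $\mathcal K_1$. Then $\sigma'\le|\mathcal K_1|\le\sigma2^{bw}$, which is polynomial in $\sigma$. A balanced set contains exactly one member of $\mathcal K_1$ for each clause it satisfies, and no others.

Let $\mathcal K$ consist of $\mathcal K_1$ and $\lambda=|\mathcal K_1|+1$ copies of every pair of elements from different blocks. A set $Y$ of size $d/2$ with $y_i$ elements in block $i$ contains $(|Y|^2-\sum_iy_i^2)/2$ such pairs. This number equals $P=\binom h2b^2/4$ if $Y$ is balanced, and is at most $P-1$ otherwise.

Hence $Y$ contains at least $\theta=\lambda P+\sigma'$ members of $\mathcal K$ exactly when it is balanced and encodes a satisfying assignment. With $s=d/2$, the complements of these sets are the solutions of the avoidance instance. The total time is $2^{\eta\nu}c^{(1+\eta)\nu}\,\mathrm{poly}(\nu,\sigma)$, as required. ∎

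## REFERENCES

BJÖRKLUND, A., HUSFELDT, T., KASKI, P. AND KOIVISTO, M. (2007). Fourier meets Möbius: fast subset convolution. *Proceedings of STOC 2007*. arXiv:cs/0611101.

CÁCERES, R., DUFFIELD, N. G., HOROWITZ, J. AND TOWSLEY, D. (1999). Multicast-based inference of network-internal loss characteristics. *IEEE Transactions on Information Theory* **45**, 2462–2480.

CHOR, B. AND TULLER, T. (2006). Finding a maximum likelihood tree is hard. *Journal of the ACM* **53**, 722–744.

CYGAN, M., DELL, H., LOKSHTANOV, D., MARX, D., NEDERLOF, J., OKAMOTO, Y., PATURI, R., SAURABH, S. AND WAHLSTRÖM, M. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* **12**, article 41.

DE BRUIJN, N. G., VAN EBBENHORST TENGBERGEN, C. AND KRUYSWIJK, D. (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde* **23**, 191–193.

DENG, K., LI, Y., ZHU, W. AND LIU, J. S. (2016). Fast parameter estimation in loss tomography for networks of general topology. *Annals of Applied Statistics* **10**, 144–164.

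DESPER, R., JIANG, F., KALLIONIEMI, O.-P., MOCH, H., PAPADIMITRIOU, C. H. AND SCHÄFFER, A. A. (2000). Distance-based reconstruction of tree models for oncogenesis. *Journal of Computational Biology* **7**, 789–803.

DUFFIELD, N. G., HOROWITZ, J., LO PRESTI, F. AND TOWSLEY, D. (2002). Multicast topology inference from measured end-to-end loss. *IEEE Transactions on Information Theory* **48**, 26–45.

GREENBERG, C. S., MACALUSO, S., MONATH, N., LEE, J.-A., FLAHERTY, P., CRANMER, K., MCGREGOR, A. AND MCCALLUM, A. (2020). Data structures & algorithms for exact inference in hierarchical clustering. arXiv:2002.11661.

KOANA, T., KUMABE, S. AND NEDERLOF, J. (2026). Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927.

MOSSEL, E. AND VIGODA, E. (2006). Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Annals of Applied Probability* **16**, 2215–2234.

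NEAL, R. M. AND HINTON, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In Jordan, M. I. (ed.), *Learning in Graphical Models*. Kluwer, pp. 355–368.

OPENAI (2026). The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.

ROCH, S. (2006). A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Transactions on Computational Biology and Bioinformatics* **3**, 92–94.

SCHULER, R. (2005). An algorithm for the satisfiability problem of formulas in conjunctive normal form. *Journal of Algorithms* **54**, 40–44.

VON HEYDEBRECK, A., GUNAWAN, B. AND FÜZESI, L. (2004). Maximum likelihood estimation of oncogenetic tree models. *Biostatistics* **5**, 545–556.
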